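# Selecting Directions in Separated Representations: Sparsification of Hadamard Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Interpolative Decomposition (tensor ID) selects a subset of the terms of a Canonical Tensor Decomposition (CTD). We ask whether a subset of its directions can be selected as well. The Gram matrix $G$ of $r$ normalized rank-one terms is a Hadamard product of $d$ correlation matrices, one for each direction. We prove that, for $0<\epsilon\le 1/2$ and $0<\lambda\le1$, some $O(\epsilon^{-2}r\log^5 r\,\log^3(r/\epsilon\lambda))$ of these factors, taken with integer multiplicities, reproduce the regularized matrix $G+\lambda I$ within a factor $e^{\pm\epsilon}$ in the positive semidefinite order. The factors are arbitrary, and the bound does not depend on $d$. It is optimal up to the logarithms when $\lambda\le r^{-3}$ and $\epsilon$ lies between $r^{-1/2}$ and a small constant.

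If the terms may also be rescaled, then $O(r^4\log r+r^2\log(1/\epsilon))$ directions suffice without regularization. The second summand is necessary when $\epsilon r^2$ is small. These are existence results: we do not give a polynomial-time selection algorithm.

## 1. Introduction

A separated representation stores a tensor in $d$ directions as a short sum of rank-one terms,

$$
\mathcal U=\sum_{l=1}^r\sigma_l\,\mathcal U^{(l)},\qquad \mathcal U^{(l)}=\bigotimes_{j=1}^d\mathbf u_j^{(l)},\qquad \|\mathbf u_j^{(l)}\|=1. \tag{1.1}
$$

Apart from the coefficients $\sigma_l$, its data form a $d\times r$ array of vectors. The tensor ID of Biagioni, Beylkin and Beylkin [8] selects columns of this array. It keeps $k$ terms and expresses the others through them.

The matrix decomposition on which tensor ID is modeled has a second half. After choosing $k$ columns, one chooses $k$ rows and is left with a $k\times k$ skeleton. The rows of the array in (1.1) are the directions, which suggests the following question. *How many directions must be kept in order to recover the norms of all linear combinations of the terms, including combinations with severe cancellation?* Such combinations matter because the residuals of a tensor ID are among them.

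We show that nearly $r$ directions suffice, however large $d$ is. The amount of cancellation to be resolved enters only through a power of its logarithm.

### 1.1. Definitions and notation

The vectors in (1.1) are real or complex, and $r\ge2$. The directional Gram matrices

$$
G_j(l,l')=\langle\mathbf u_j^{(l)},\mathbf u_j^{(l')}\rangle,\qquad \langle\mathbf u,\mathbf v\rangle=\mathbf u^*\mathbf v,
$$

are *correlation matrices*: they are positive semidefinite (PSD) with unit diagonal. Every correlation matrix arises in this way. With $\circ$ denoting the entrywise (Hadamard) product,

$$
G=G_1\circ\cdots\circ G_d,\qquad \|\mathcal U\|_F^2=\sigma^*G\sigma .
$$

For $A\subseteq[d]=\{1,\dots,d\}$, we write $G_A=\bigodot_{j\in A}G_j$. The empty product is the all-ones matrix $J$. We compare PSD matrices using the Thompson distance

$$
\delta(X,Y)=\inf\{\epsilon\ge0:\ e^{-\epsilon}Y\preceq X\preceq e^{\epsilon}Y\}.
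$$

All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

### 1.2. Skeleton directions

For $w\in\mathbb Z_{\ge0}^d$, define new terms and their Gram matrix by

$$
\mathcal U_w^{(l)}=\bigotimes_{j:\,w_j>0}\bigl(\mathbf u_j^{(l)}\bigr)^{\otimes w_j},\qquad G^w=\bigodot_{j:\,w_j>0}G_j^{\circ w_j}.
$$

We call the indices with $w_j>0$ *skeleton directions* and denote their number by $|w|_0$. An entry of $G^w$ requires only $|w|_0$ inner products. Our goal is to make $|w|_0$ small subject to

$$
\delta(G^w+\lambda I,\;G+\lambda I)\le\epsilon . \tag{1.2}
$$

Under (1.2), every combination of norm at least $\sqrt\lambda\,\|\sigma\|$ is measured with relative error $O(\epsilon)$. If $G\succeq\lambda I$, this covers all combinations.

Multiplicities cannot be avoided. If $r=2$ and $G_j(1,2)=e^{-1/d}$ for all $j$, an accurate selection without repetition must contain most of the directions. We insist on integers because fractional Hadamard powers of a Gram matrix need not be Gram matrices [11].

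### 1.3. Contributions and relationship to prior work

Theorem 3.1 achieves (1.2) with $O(\epsilon^{-2}r\log^5r\log^3(r/\epsilon\lambda))$ directions, for $0<\epsilon\le1/2$ and $0<\lambda\le1$. Combined with tensor ID, it gives a two-sided skeleton with $k$ terms and, up to logarithms, $k/\epsilon^2$ directions. Theorem 4.1 removes $\lambda$, at the price of rescaling the terms and a larger polynomial in $r$.

Work following [8] has compressed the matrix whose columns are the terms, either by sketching [1, 6, 15] or by sampling its rows [7, 18]. Each row produced by these methods still involves all $d$ directions.

The closest analogue of our result concerns sums. Batson, Spielman and Srivastava [4], and de Carli Silva, Harvey and Sato [9], showed that a sum of PSD matrices of size $r$ is approximated by $O(r/\epsilon^2)$ reweighted summands. Friedland [12] adds linear constraints on the weights. Theorem 3.1 is a counterpart of these results for products. Taking logarithms does not reduce it to the additive case. Entries may be zero, negative or complex, the weights must be integers, and entrywise relative accuracy $\epsilon$ does not control eigenvalues far below $\epsilon$.

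For integer weights, the standard tool is the pigeonhole argument of Eisenbrand and Shmonin [10] (see also [2]). Applied to the entries of $G$, it gives a bound quadratic in $r$ (Remark 3.7). We know of no earlier subquadratic bound for general factors. For *exact* linear dependence, it is known that few directions matter; see Gordon and Schulman [13] and Lovitz and Petrov [14]. Lemma 4.2 is a quantitative statement of that kind.

We borrow sparse covers from Awerbuch and Peleg [3] and partial coloring from Beck [5]. The latter was used for spectral sparsification by Reis and Rothvoss [16]. The random rank-one projections of [8] also play a part: they split the Gram matrix into local PSD pieces.

Section 2 collects the tools. Section 3 proves the main result, and Section 4 treats $\lambda=0$. The examples in Section 5 provide lower bounds.

## 2. Preliminaries

### 2.1. Properties of the distance

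We use four standard facts about PSD matrices.

- **(P1)** The distance $\delta$ is symmetric, satisfies the triangle inequality and is invariant under invertible congruences. Also, $\delta(\sum_c X_c,\sum_c Y_c)\le\max_c\delta(X_c,Y_c)$.
- **(P2)** If $K\succeq0$ and $X\preceq Y$, then $K\circ X\preceq K\circ Y$ (Schur's product theorem). Hence $\delta(K\circ X,K\circ Y)\le\delta(X,Y)$ for all PSD $X,Y$.
- **(P3)** If $X\succeq\lambda I$ and $\|X-Y\|_2\le\alpha\lambda$ with $\alpha\le1/2$, then $\delta(X,Y)\le2\alpha$.
- **(P4)** If $\delta(X,Y)\le\epsilon$, then $\pm(X-Y)\preceq(e^\epsilon-1)Y$. In particular, the entries of $X-Y$ have modulus at most $(e^\epsilon-1)\max_lY(l,l)$.

### 2.2. Random sums

By the Chernoff bound, a sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. We also need a matrix estimate.

**Theorem 2.1** ([17], Tropp). *Let $X_j$ be Hermitian $p\times p$ matrices with $\|\sum_jX_j^2\|_2\le v$. For independent uniform signs and $\gamma>0$,*

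$$
\Pr\Bigl\{\bigl\|\textstyle\sum_j\pm X_j\bigr\|_2\ge\gamma\Bigr\}\le2p\,e^{-\gamma^2/2v}.
$$

### 2.3. Covers with small overlap

The following lemma is a version of the ball-growing construction in [3].

**Lemma 2.2.** *Let $\rho$ be a pseudometric on $[r]$ and let $t>0$. There is a partition of $[r]$ into sets $P_c$, with centers $o_c\in P_c$, whose neighborhoods $S_c=\{l:\rho(l,P_c)\le t\}$ satisfy*

$$
\sum_c|S_c|\le2r,\qquad \rho(l,o_c)\le(2\log_2r+3)\,t\quad\text{for }l\in S_c .
$$

*Proof.* Write $W^+$ for the closed $t$-neighborhood of $W$ in $[r]$. Choose an unassigned index $o$, and let $W_i$ consist of the unassigned indices within distance $2it$ of $o$. Take the least $i\ge0$ with $|W_{i+1}^+|\le2|W_i^+|$. Then $2^i\le|W_i^+|\le r$. Make $W_{i+1}$ a set of the partition, with center $o$, call $W_i$ its core, and repeat.

The radius bound follows from $i\le\log_2r$. Indices assigned later are farther than $2t$ from $W_i$, so the neighborhoods of the cores are disjoint. This gives $\sum_c|S_c|\le2r$. ∎

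## 3. Selection of Directions

### 3.1. The main theorem and a two-sided skeleton

**Theorem 3.1.** *Let $G_1,\dots,G_d$ be real or complex $r\times r$ correlation matrices, and let $0<\epsilon\le1/2$ and $0<\lambda\le1$. There is $w\in\mathbb Z_{\ge0}^d$ such that*

$$
e^{-\epsilon}(G+\lambda I)\preceq G^w+\lambda I\preceq e^{\epsilon}(G+\lambda I),\qquad
|w|_0\le C\,\frac{r}{\epsilon^2}\,\log^5r\,\log^3\frac r{\epsilon\lambda}.
$$

Before the proof, we record the consequences for tensor ID. Let $U$ and $U_w$ be the matrices with columns $\mathcal U^{(l)}$ and $\mathcal U_w^{(l)}$. Since $e^\epsilon-1\le1$, the theorem implies

$$
G\preceq e^\epsilon G^w+\lambda I,\qquad G^w\preceq e^\epsilon G+\lambda I. \tag{3.1}
$$

Thus $\|UQ\|_2^2\le e^\epsilon\|U_wQ\|_2^2+\lambda\|Q\|_2^2$ for every $r\times r$ matrix $Q$. The residual of an ID has this form, so an ID of the reduced terms is also an ID of the original ones, with the stated error. We can also select the terms first.

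**Corollary 3.2.** *Let $\mathcal L$ index $k\ge2$ terms, and let $P$ be an interpolation matrix with $\|U-U_{\mathcal L}P\|_2\le\zeta$, where $0<\zeta\le1$. For $0<\epsilon\le1/2$, there is $w$ with*

$$
|w|_0=O\Bigl(\epsilon^{-2}k\log^5k\,\log^3\frac{k\|P\|_2}{\epsilon\zeta}\Bigr)
$$

*such that the $k\times k$ submatrix $G^w_{\mathcal L}$ of $G^w$ satisfies, for every coefficient vector $\sigma$ in (1.1),*

$$
\Bigl|\,\|\mathcal U\|_F-(\sigma^*P^*G^w_{\mathcal L}P\sigma)^{1/2}\Bigr|\le\epsilon\|\mathcal U\|_F+3\zeta\|\sigma\|.
$$

*Proof.* Since $P$ contains an identity block, $\|P\|_2\ge1$. Apply Theorem 3.1 to the terms in $\mathcal L$, with $\lambda=\zeta^2/\|P\|_2^2$. Put $a=\|U_{\mathcal L}P\sigma\|$, $b=(\sigma^*P^*G^w_{\mathcal L}P\sigma)^{1/2}$ and $z=\zeta\|\sigma\|$. By (3.1), $b\le e^{\epsilon/2}a+z$ and $a\le e^{\epsilon/2}b+z$. Therefore $|a-b|\le\epsilon a+z$. Combine this with $|a-\|\mathcal U\|_F|\le z$. ∎

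The proof of Theorem 3.1 rests on two lemmas. The first uses some of the directions to split the problem into clusters of nearby terms. The second shows that, within a cluster, a product of small factors is essentially determined by a sum.

### 3.2. Localization via random rank-one tensors

Define

$$
s_j(l,l')=1-|G_j(l,l')|^2,\qquad \rho_A(l,l')=\Bigl(\sum_{j\in A}s_j(l,l')\Bigr)^{1/2}.
$$

For unit vectors, $1-|\langle\mathbf u,\mathbf v\rangle|^2=\frac12\|\mathbf u\mathbf u^*-\mathbf v\mathbf v^*\|_F^2$. Hence $\rho_A$ is a pseudometric.

**Lemma 3.3.** *Let the sets $P_c$ partition $[r]$, let $P_c\subseteq S_c\subseteq[r]$, and let $0<\eta<1$. Suppose that $\rho_A(l,l')^2\ge8\log(r/\eta^2)$ whenever $l'\in P_c$ and $l\notin S_c$. Then there are PSD matrices $H_c$, supported on $S_c\times S_c$, such that for all $l,l'$,*

$$
\sum_c|H_c(l,l')|\le1,\qquad \Bigl|G_A(l,l')-\sum_cH_c(l,l')\Bigr|\le2\eta .
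$$

*Proof.* Let $\mathbf g_j$ be independent standard complex Gaussian vectors, and set

$$
y_l=\prod_{j\in A}\langle\mathbf u_j^{(l)},\mathbf g_j\rangle .
$$

Then $\mathbb E\,yy^*=G_A$. We first prove the Hellinger-type bound

$$
\mathbb E|y_l||y_{l'}|\le\exp\bigl(-\rho_A(l,l')^2/8\bigr). \tag{3.2}
$$

Consider one direction, with vectors $\mathbf u,\mathbf v$ and $s=1-|\langle\mathbf u,\mathbf v\rangle|^2$. Put $a=|\langle\mathbf u,\mathbf g\rangle|$ and $b=|\langle\mathbf v,\mathbf g\rangle|$. The nonzero eigenvalues of $\mathbf u\mathbf u^*-\mathbf v\mathbf v^*$ are $\pm\sqrt s$. So $a^2-b^2$ is distributed as $\sqrt s$ times the difference of two independent exponential variables of mean one. By the Cauchy–Schwarz inequality,

$$
s=\bigl(\mathbb E|a^2-b^2|\bigr)^2\le\mathbb E(a+b)^2\;\mathbb E(a-b)^2\le8(1-\mathbb E\,ab).
$$

Thus $\mathbb E\,ab\le e^{-s/8}$, and (3.2) follows by independence.

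Let $l_*$ be the first index maximizing $|y_l|$, and let $c_*$ be determined by $l_*\in P_{c_*}$. Obtain $\tilde y$ from $y$ by setting the entries outside $S_{c_*}$ to zero, and define

$$
H_c=\mathbb E\bigl[\tilde y\tilde y^*\,\mathbf 1_{\{c_*=c\}}\bigr].
$$

Then $\sum_c|H_c(l,l')|\le\mathbb E|y_l||y_{l'}|\le1$.

If $\tilde y_l\ne y_l$, then $\rho_A(l,l_*)^2\ge8\log(r/\eta^2)$ and $|y_l|^2\le|y_l||y_{l_*}|$. Summing (3.2) over the at most $r$ possible values of $l_*$ gives $\mathbb E|y_l-\tilde y_l|^2\le\eta^2$. The Cauchy–Schwarz inequality now bounds each entry of $\mathbb E(yy^*-\tilde y\tilde y^*)$ by $2\eta$. ∎

### 3.3. Products of small factors

The next lemma is a PSD version of the approximation $\prod(1+x_j)\approx\exp\sum x_j$. The same idea underlies the familiar approximation of many weakly excited spins by bosonic modes.

**Lemma 3.4.** *Let $(E_j)$ and $(E_j')$ be finite families of PSD matrices of the same size, with sums $F$ and $F'$. Suppose that $E_j\preceq\tau F$ and $E_j'\preceq\tau F'$ for all $j$. Let $N\ge1$ be an integer such that $N^2\tau\le1$ and the diagonal entries of $F$ and $F'$ are at most $N/e^2$. Then*

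$$
\bigodot_j(J+E_j)=K+Z,\qquad \bigodot_j(J+E_j')=K'+Z',
$$

*where the entries of $Z,Z'$ have modulus at most $e^{-N}$, and $K,K'$ are PSD with*

$$
\delta(K,K')\le N\delta(F,F')+N^2\tau .
$$

*Proof.* Put $E_T=\bigodot_{j\in T}E_j$ and $\Sigma_k=\sum_{|T|=k}E_T$. The first product equals $\sum_{k\ge0}\Sigma_k$, and

$$
F\circ\Sigma_k=(k+1)\Sigma_{k+1}+\sum_{|T|=k}\sum_{j\in T}E_j\circ E_T .
$$

By (P2), the double sum lies between $0$ and $k\tau F\circ\Sigma_k$. Induction gives $\Sigma_k\preceq F^{\circ k}/k!$ for all $k$. For $k\le N$, it also gives

$$
\Sigma_k\succeq\prod_{i<k}(1-i\tau)\,\frac{F^{\circ k}}{k!}\succeq\Bigl(1-\frac{N^2\tau}2\Bigr)\frac{F^{\circ k}}{k!}\succeq e^{-N^2\tau}\frac{F^{\circ k}}{k!}.
$$

Set $K=\sum_{k\le N}\Sigma_k$ and $Z=\sum_{k>N}\Sigma_k$, and define $K',Z'$ in the same way. By (P1) and (P2), $\delta(F^{\circ k},F'^{\circ k})\le k\,\delta(F,F')$. The bound on $\delta(K,K')$ follows.

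Finally, $Z$ and $Z'$ are PSD, with diagonal entries at most $\sum_{k>N}(N/e^2)^k/k!\le\sum_{k>N}e^{-k}\le e^{-N}$. ∎

### 3.4. Removing a fixed fraction of the directions

**Lemma 3.5.** *There is a constant $C_0$ with the following property. Let $G_1,\dots,G_n$ be $r\times r$ correlation matrices with product $G$, and let $0<\lambda\le1$. Set*

$$
L=\log\frac{rn}{\lambda},\qquad \theta_n=\Bigl(\frac{rL^3\log^5r}{n}\Bigr)^{1/2}.
$$

*If $C_0\theta_n\le1$, then there is $w\in\{0,1,2\}^n$ with at least $n/64$ zero entries such that $\delta(G^w+\lambda I,G+\lambda I)\le C_0\theta_n$.*

*Proof.* We use the parameters

$$
\eta=e^{-L}=\frac\lambda{rn},\qquad t^2=96L,\qquad R=(2\log_2r+3)^2t^2,
$$

$$
N=\lceil e^2(4R+1)\rceil,\qquad \tau=\frac{32rL}n,\qquad \gamma=\sqrt{2\tau\log(8r)} .
$$

The quantities $1/n$, $rR/n$ and $N^2\tau$ are $O(\theta_n^2)$, and $N\gamma=O(\theta_n)$. No implied constant below depends on $C_0$. We may therefore assume that all four are smaller than any fixed constant that we need.

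*Step 1: localization.* Write $\rho=\rho_{[n]}$. There is a partition $[n]=A\cup B$ such that $|B|\ge n/4$ and

$$
\rho_A(l,l')^2\ge24L\quad\text{whenever }\rho(l,l')>t .
$$

Indeed, by the Chernoff bound, a uniformly random partition fails with probability at most $e^{-n/16}+r^2e^{-6L}<1$.

Apply Lemma 2.2 to $\rho$ and $t$. It gives sets $P_c\subseteq S_c$ and centers $o_c$ with

$$
\sum_c|S_c|\le2r,\qquad \sum_{j=1}^ns_j(l,o_c)\le R\quad(l\in S_c). \tag{3.3}
$$

Since $8\log(r/\eta^2)\le24L$, Lemma 3.3 provides the matrices $H_c$.

*Step 2: local factorization.* Remove from $B$ every $j$ for which $s_j(l,o_c)>1/2$ for some $c$ and some $l\in S_c$. By (3.3), this removes at most $4rR\le n/16$ directions. Directions removed from $B$, here and in Step 3, will keep multiplicity one.

For each remaining $j$, and for $l,l'\in S_c$, define

$$
g_{j,c}(l)=G_j(l,o_c),\qquad E_{j,c}(l,l')=\frac{G_j(l,l')}{g_{j,c}(l)\overline{g_{j,c}(l')}}-1 .
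$$

Then

$$
G_j|_{S_c}=g_{j,c}g_{j,c}^*\circ(J+E_{j,c}). \tag{3.4}
$$

The matrix $G_j|_{S_c}-g_{j,c}g_{j,c}^*$ is the Gram matrix of the components orthogonal to $\mathbf u_j^{(o_c)}$, so $E_{j,c}\succeq0$. Moreover, $E_{j,c}(l,l)\le2s_j(l,o_c)$.

Let $E_j=\bigoplus_cE_{j,c}$. These matrices have size $p\le2r$, and their sum has diagonal entries at most $2R$.

*Step 3: setting aside dominant directions.* Define $\nu$ by $(1+\nu)^n=1+\lambda$, and put $\mu=n\nu$. Then

$$
(J+\nu I)^{\circ n}=J+\lambda I,\qquad \lambda/2\le\mu\le\lambda .
$$

Let $F=\mu I+\sum_jE_j$, where the sum runs over the remaining directions of $B$. As long as one of them violates $E_j\preceq\tau F$, remove it and update $F$.

Each removal multiplies $\det F$ by at most $1-\tau$. By Hadamard's inequality, $\mu^p\le\det F\le(\mu+2R)^p$ throughout. Since $1+4R/\lambda\le rn/\lambda$, the number of removals is at most

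$$
\frac{2r}\tau\log\Bigl(1+\frac{4R}\lambda\Bigr)\le\frac{2rL}\tau=\frac n{16}.
$$

We are left with a set $B_1$ of size $n_1\ge n/8$ such that

$$
E_j\preceq\tau F\quad(j\in B_1),\qquad F=\mu I+\sum_{j\in B_1}E_j . \tag{3.5}
$$

*Step 4: choosing the multiplicities.* The matrices $X_j=F^{-1/2}E_jF^{-1/2}$ satisfy $\sum_jX_j^2\preceq\tau I$. Call $\xi\in\{0,1\}^{B_1}$ *good* if $\|\sum_j(2\xi_j-1)X_j\|_2\le\gamma$. By Theorem 2.1, at least half of all $\xi$ are good.

For $l\in S_c$, put

$$
h_c^\xi(l)=\prod_{j\in B_1}g_{j,c}(l)^{\xi_j}.
$$

Since $-\frac12\log(1-s)\le s$ for $0\le s\le1/2$, (3.3) shows that $\log|h_c^\xi(l)|\in[-R,0]$. Classify the vectors $\xi$ by recording $\log|h^\xi_c(l)|$ and $\arg h^\xi_c(l)$ to precision $\eta$, for all pairs $(c,l)$ with $l\in S_c$. There are at most $2r$ such pairs, and $R\le n\le1/\eta$. The number of classes is therefore at most

$$
\bigl((R/\eta+1)(2\pi/\eta+1)\bigr)^{2r}=e^{O(rL)}\le2^{n_1/10-1}.
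$$

Some class contains at least $2^{0.9n_1}$ good vectors. A Hamming ball of radius $n_1/4$ contains at most $2^{0.82n_1}$ vectors. Hence this class contains good vectors $\xi,\xi'$ that differ in more than $n_1/4$ coordinates. Exchanging them if necessary, we have $\xi_j=0$ and $\xi_j'=1$ for at least $n_1/8\ge n/64$ indices.

Set $w_j=1+\xi_j-\xi_j'$ on $B_1$, and $w_j=1$ elsewhere. This vector has the required number of zeros. The matrix $F'=\mu I+\sum_{j\in B_1}w_jE_j$ satisfies

$$
(1-\gamma)F\preceq F'\preceq(1+\gamma)F . \tag{3.6}
$$

The entrywise products $h_c=\prod_{j\in B_1}g_{j,c}$ and $h_c'=\prod_{j\in B_1}g_{j,c}^{\,w_j}$ satisfy

$$
\frac{h_c(l)}{h'_c(l)}=\frac{h_c^{\xi'}(l)}{h_c^\xi(l)}=1+O(\eta). \tag{3.7}
$$

*Step 5: comparison on a cluster.* Let

$$
X=(J+\lambda I)\circ\bigodot_{j\in B_1}G_j,\qquad X'=(J+\lambda I)\circ\bigodot_{j\in B_1}G_j^{\circ w_j}.
$$

For each $c$, apply Lemma 3.4 to two families. The first consists of the matrices $E_{j,c}$, $j\in B_1$, and $n$ copies of $\nu I$. The second consists of $w_j$ copies of each $E_{j,c}$ and $n$ copies of $\nu I$.

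Their sums are the corresponding blocks of $F$ and $F'$, whose diagonal entries are at most $4R+1$. By (3.5), (3.6) and $1/n\le\tau$, the hypotheses hold with $2\tau$ in place of $\tau$. The distance between the sums is at most $2\gamma$. Using (3.4), we obtain

$$
X|_{S_c}=h_ch_c^*\circ(K_c+Z_c),\qquad X'|_{S_c}=h_c'h_c'^*\circ(K_c'+Z_c').
$$

The entries of $X'$ have modulus at most $2$. By (3.7), replacing $h_c'$ with $h_c$ changes them by $O(\eta)$. Also, $|h_c(l)|\le1$ and $e^{-N}\le\eta$. Consequently, $X|_{S_c}$ and $X'|_{S_c}$ are entrywise within $O(\eta)$ of

$$
Y_c=h_ch_c^*\circ K_c\quad\text{and}\quad Y_c'=h_ch_c^*\circ K_c',
$$

respectively. By (P2), $\delta(Y_c,Y_c')\le2N\gamma+2N^2\tau=O(\theta_n)$.

*Step 6: summing over the clusters.* Put $Y=\sum_cH_c\circ Y_c$ and $Y'=\sum_cH_c\circ Y_c'$. By (P1) and (P2), $\delta(Y,Y')=O(\theta_n)$.

The two inequalities of Lemma 3.3 show that $G_A\circ X-Y$ and $G_A\circ X'-Y'$ have entries $O(\eta)$. Their spectral norms are thus $O(r\eta)=O(\lambda/n)$. Since $G_A\circ X\succeq\lambda I$ and $G_A\circ X'\succeq\lambda I$, (P3) gives

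$$
\delta(G_A\circ X,\;G_A\circ X')=O(\theta_n+1/n)=O(\theta_n).
$$

Hadamard multiplication by $G_{B\setminus B_1}$ turns these matrices into $G+\lambda I$ and $G^w+\lambda I$. An application of (P2) completes the proof. ∎

*Proof of Theorem 3.1.* Let $\Lambda=\log(r/\epsilon\lambda)$ and $m=C\epsilon^{-2}r\Lambda^3\log^5r$. Start with all multiplicities equal to one. While the number $n$ of positive multiplicities exceeds $m$, apply Lemma 3.5 to the $n$ correlation matrices $G_j^{\circ w_j}$. Multiply the current multiplicities by those that the lemma supplies.

Each round multiplies $n$ by at most $63/64$. For $n\ge m$,

$$
\theta_n\le\theta_m\,(m/n)^{1/2}\bigl(1+\log(n/m)\bigr)^{3/2}=O\bigl(\theta_m(m/n)^{1/4}\bigr).
$$

The sum of $C_0\theta_n$ over all rounds is therefore $O(\theta_m)$. Since $\log(rm/\lambda)=O(\Lambda+\log C)$, we have $\theta_m=O(\epsilon\,C^{-1/2}\log^{3/2}C)$. For sufficiently large $C$, the lemma applies in every round and the total distance is at most $\epsilon$. ∎

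**Remark 3.6.** There are $O(\log d)$ rounds, so the multiplicities are polynomial in $d$. Step 4 proves that the pair $\xi,\xi'$ exists, but does not find it efficiently.

**Remark 3.7.** For very small $\epsilon$, the argument of [10] gives a better bound. The $2^n$ matrices $G_A$ are described by fewer than $r^2$ real numbers in $[-1,1]$. Two of them, $G_A$ and $G_{A'}$ with $A\not\subseteq A'$, therefore agree entrywise to within $O(2^{-n/r^2})$. Replacing $A$ with $A'$ in the product removes a direction. Repeating this, we retain entrywise accuracy $\epsilon\lambda/2r$, and hence (1.2), with $O(r^2\log(r/\epsilon\lambda))$ directions.

## 4. Relative Accuracy without Regularization

Section 5.3 shows that, for complex factors, Theorem 3.1 has no analogue with $\lambda=0$. An analogue does hold if each reduced term may be multiplied by a scalar.

**Theorem 4.1.** *Let $G_1,\dots,G_d$ be $r\times r$ correlation matrices over $\mathbb R$ or $\mathbb C$, and let $0<\epsilon\le1/2$. There are $w\in\mathbb Z_{\ge0}^d$ and an invertible diagonal matrix $D$, over the same field, such that*

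$$
e^{-\epsilon}G\preceq D^*G^wD\preceq e^{\epsilon}G,\qquad |w|_0=O\bigl(r^4\log r+r^2\log(1/\epsilon)\bigr).
$$

Here $G$ may be arbitrarily ill-conditioned, or singular. Define

$$
\bar\delta(X,Y)=\inf_D\delta(X,D^*YD),
$$

with the infimum over invertible diagonal matrices. This distance is symmetric and satisfies the triangle inequality. By (P2), it does not increase under Hadamard multiplication by a PSD matrix. We need the following lemma, which is proved in the Supplement.

**Lemma 4.2.** *Let $K_1,\dots,K_{r+1}$ be $r\times r$ correlation matrices. For some $i$,*

$$
\bar\delta\Bigl(\bigodot_jK_j,\ \bigodot_{j\ne i}K_j\Bigr)=O(r).
$$

*Proof of Theorem 4.1.* Suppose that $n$ factors remain, and let $A\subseteq[n]$. If $|A|>r$, divide $A$ into $r+1$ groups, each of size at least $|A|/(2r+2)$. Lemma 4.2 removes one group at a cost of $O(r)$. After $O(r\log n)$ repetitions, we obtain a set $A_0$ and an invertible diagonal matrix $D_A$ with

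$$
|A_0|\le r,\qquad \delta(D_A^*G_AD_A,\,G_{A_0})\le\Delta,
$$

where $\Delta=O(r^2\log n)$ does not depend on $A$.

There are at most $(n+1)^r$ choices of $A_0$. Fix one, restrict to the range of $G_{A_0}$, and transform $G_{A_0}$ to the identity by a congruence. Matrices within distance $\Delta$ then satisfy $e^{-\Delta}I\preceq X\preceq e^\Delta I$. If two of them differ by at most $\zeta e^{-\Delta}$ in spectral norm, their distance $\delta$ is at most $\zeta$.

These matrices lie in a real space of dimension at most $r^2$. For $0<\zeta\le1$, the volume bound for nets divides them into at most $(5e^{2\Delta}/\zeta)^{r^2}$ classes of $\delta$-diameter at most $\zeta$.

Take $\zeta=2^{-n/2r^2}$. The total number of classes is at most $2^{n/2}e^{O(r^4\log n)}$. This is less than $2^n$ once $n\ge Cr^4\log r$. Hence two distinct sets satisfy $\bar\delta(G_A,G_{A'})\le\zeta$, and we may assume $A\not\subseteq A'$.

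Multiplying by $G_{[n]\setminus A}$, we find that the multiplicities $1-\mathbf 1_A+\mathbf 1_{A'}$ change the full product by at most $\zeta$ in $\bar\delta$. At least one of them is zero. Absorb the multiplicities into the factors and repeat until at most $m$ factors remain. The total error is at most

$$
\sum_{n>m}2^{-n/2r^2}=O\bigl(r^22^{-m/2r^2}\bigr).
$$

This is less than $\epsilon$ for a suitable $m=O(r^4\log r+r^2\log(1/\epsilon))$. ∎

## 5. Examples

All examples use vectors of length two, and we number the terms $0,\dots,r-1$. For a pair $T\subseteq\{1,\dots,r-1\}$ and $x>0$, let $K(T,x)$ have entry $e^{-x}$ when exactly one of the two indices belongs to $T$, and entry $1$ otherwise. This is a real correlation matrix.

Consider a product of such matrices, and let $x_T$ be the sum of the parameters used with $T$. Its entries are $e^{-\phi(l,l')}$, where

$$
\phi(0,a)=\sum_{T\ni a}x_T,\qquad \phi(a,b)=\phi(0,a)+\phi(0,b)-2x_{\{a,b\}} \tag{5.1}
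$$

for distinct $a,b\ge1$.

### 5.1. Dependence on the number of terms

This example adapts the complete graph, the usual hard case for sparsifying sums [4].

**Theorem 5.1.** *There are constants $r_0$ and $\epsilon_0>0$ such that, for $r\ge r_0$, $0<\epsilon\le\epsilon_0$ and $0\le\lambda\le r^{-3}$, some real CTD requires $|w|_0=\Omega(\min\{r/\epsilon^2,r^2\})$ in (1.2).*

*Proof.* Let $\kappa=r^{-3}$, and take one direction $K(T,\kappa)$ for each pair $T$. Let $\Gamma_w$ be the Gram matrix of the differences $\mathcal U_w^{(a)}-\mathcal U_w^{(0)}$, $a\ge1$, and put $Q_w=\sum_Tw_T\mathbf 1_T\mathbf 1_T^*$. Omit the subscript when all multiplicities equal one. By (1.2) and (P4),

$$
\pm(\Gamma_w-\Gamma)\preceq2\epsilon\bigl(\Gamma+\lambda(I+J)\bigr). \tag{5.2}
$$

The diagonal of (5.2) gives $2-2e^{-\phi(0,a)}=O(\kappa r)$ for the reweighted product. By (5.1), all its exponents $\phi$ are $O(\kappa r)$.

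Taylor expansion shows that $\Gamma_w-2\kappa Q_w$ has entries $O(\kappa^2r^2)$, and thus spectral norm $O(\kappa)$. The same holds for $\Gamma-2\kappa Q$. Since $\|Q\|_2\le2r$, (5.2) yields

$$
\|Q_w-Q\|_2=O(\epsilon r+1).
$$

Taking the trace gives $\sum_Tw_T\ge r^2/4$, provided $r_0$ is large and $\epsilon_0$ is small. Taking the Frobenius norm gives $\sum_Tw_T^2=O(r^2+\epsilon^2r^3)$. Finally, $|w|_0\ge(\sum_T w_T)^2/\sum_T w_T^2$. ∎

Together with Theorem 3.1 and Remark 3.7, this determines the worst-case number of directions in the stated range. It is $\min\{r/\epsilon^2,r^2\}$, up to powers of $\log(r/\epsilon\lambda)$.

### 5.2. The cost of integer multiplicities

A sum of PSD matrices can be represented exactly by at most $r^2$ reweighted summands. Products behave differently, for the same reason that integer programs can require solutions of large support [2, 10].

**Lemma 5.2.** *For every integer $p\ge1$, there are $t_1,\dots,t_p\in[1,2]$ such that*

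$$
\operatorname{dist}\Bigl(\sum_i(w_i-1)t_i,\ \mathbb Z\Bigr)\ge2^{-5p-2}
$$

*for all $w\in\mathbb Z^p_{\ge0}$ with $\sum_iw_i\le4p$ and $w\ne(1,\dots,1)$.*

*Proof.* Choose the $t_i$ independently and uniformly. For each admissible $w$, the sum is uniform modulo one. There are at most $\binom{5p}p\le2^{5p}$ such vectors, so the probability of failure is at most $1/2$. ∎

**Theorem 5.3.** *There is a constant $c_0>0$ such that, for $r\ge3$ and $0<\epsilon\le c_0r^{-2}$, some real CTD requires $|w|_0=\Omega(r^2\log(1/\epsilon))$ for the approximation in Theorem 4.1.*

*Proof.* Let $p=\lfloor\frac1{12}\log_2(1/\epsilon)\rfloor$. Take the directions $K(T,t_i/4rp)$ for all pairs $T$ and all $i\le p$, with $t_i$ from Lemma 5.2. By (5.1), the entries of $G$ are at least $1/e$.

Suppose $\delta(D^*G^wD,G)\le\epsilon$. Applying (P4) to the diagonal gives $|D_{ll}|=1+O(\epsilon)$. The entries of $G^w$ are positive, so (P4) then gives $G^w=G+O(\epsilon)$ entrywise. Taking logarithms and using (5.1), we obtain

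$$
\Bigl|\sum_i(w_{T,i}-1)t_i\Bigr|=O(rp\epsilon)\quad\text{for every }T .
$$

Since $p\,2^{5p}\le\epsilon^{-1/2}$, the right side is less than $2^{-5p-2}$ when $c_0$ is small. In particular, $\sum_iw_{T,i}\le4p$. Lemma 5.2 forces all $p\binom{r-1}2$ multiplicities to equal one. ∎

### 5.3. A limitation of direction selection: phases

Without rescaling, some dependence on $\log(1/\lambda)$ is necessary for complex tensors.

**Theorem 5.4.** *Let $r\ge3$, $p\ge1$, $0<\epsilon\le1/10$ and $0\le\lambda<2^{-10p}$. There is a complex CTD with $p\lfloor(r-1)/2\rfloor$ directions for which (1.2) forces every multiplicity to equal one.*

*Proof.* Choose $\lfloor(r-1)/2\rfloor$ disjoint ordered pairs $(a,b)$ of nonzero indices. Give each pair $p$ directions. In the $j$-th of them:

- term $a$ has the vector $e^{2\pi\mathrm it_j}\mathbf e_1$, with $t_j$ from Lemma 5.2;
- term $b$ has a real unit vector whose inner product with $\mathbf e_1$ is $e^{-1/p}$;
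- every other term has the vector $\mathbf e_1$.

Let $w_1,\dots,w_p$ be the multiplicities belonging to one pair. Then $G(0,b)=e^{-1}$ and $G^w(0,b)=\exp(-\sum_jw_j/p)$. By (P4), these differ by less than $1/4$. Hence $\sum_jw_j\le4p$.

The coefficient vector $\sigma$ with $\sigma_0=1$, $\sigma_a=-\overline{G(0,a)}$ and all other entries zero satisfies $\sigma^*G\sigma=0$. Thus (1.2) gives

$$
\Bigl|1-e^{2\pi\mathrm i\sum_j(w_j-1)t_j}\Bigr|^2=\sigma^*G^w\sigma\le2(e^\epsilon-1)\lambda<2^{-10p}.
$$

Since $|1-e^{2\pi\mathrm ix}|\ge4\operatorname{dist}(x,\mathbb Z)$, Lemma 5.2 implies $w_j=1$ for all $j$. ∎

We do not know whether the dependence on $\lambda$ is necessary for real tensors. We also leave open whether the bound in Theorem 4.1 can be made nearly linear in $r$ for fixed $\epsilon$, and whether the selection in Theorem 3.1 can be computed in polynomial time.

## 6. Supplement

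### 6.1. Proof of Lemma 4.2

Put $q=r+1$. Realize each $K_j$ as the Gram matrix of unit vectors $\mathbf v_j^{(l)}$, and let $V$ be the span of the $r$ tensors $\bigotimes_{j=1}^q\mathbf v_j^{(l)}$. Write $\mathcal T[\mathbf x]$ for the contraction of a tensor $\mathcal T$ with a vector $\mathbf x$ in the corresponding direction.

If $\mathbf x$ is standard Gaussian over the underlying field and $\mathcal T\neq0$, then

$$
\mathbb E\|\mathcal T[\mathbf x]\|_F^2=\|\mathcal T\|_F^2,\qquad \mathbb E\|\mathcal T[\mathbf x]\|_F^{-1/2}\le2\|\mathcal T\|_F^{-1/2}. \tag{6.1}
$$

Indeed, by the singular value decomposition, $\|\mathcal T[\mathbf x]\|_F^2/\|\mathcal T\|_F^2$ is a convex combination of variables $|g|^2$ with $g$ standard Gaussian. For the second estimate, use the convexity of $z^{-1/4}$ and the bound $\mathbb E|g|^{-1/2}<2$, which holds over both fields.

Choose independent standard Gaussian vectors $\mathbf x_i,\mathbf x_i'$ in each direction $i$. Let $\mathcal T_i\in V$ be a unit tensor minimizing $\|\mathcal T[\mathbf x_i]\|_F$, and let $\mu_i$ be the minimum. We choose $\mathcal T_i$ as a measurable function of $\mathbf x_i$ alone.

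Let $M_{ki}$ be the full contraction of $\mathcal T_i$ with

$$
\mathbf x_1,\dots,\mathbf x_{k-1},\ \mathbf x_k',\ \mathbf x_{k+1},\dots,\mathbf x_q .
$$

Since $q>\dim V$, the tensors $\mathcal T_i$ are linearly dependent. The $q\times q$ matrix $M$ is therefore always singular.

Condition on $\mathbf x_i$. The entry $M_{ii}$ contracts $\mathcal T_i$ with $q$ independent Gaussian vectors. For $k\ne i$, the entry $M_{ki}$ contracts $\mathcal T_i[\mathbf x_i]$ with $q-1$ such vectors. Repeated use of (6.1) gives

$$
\mathbb E|M_{ii}|^{-1/2}\le2^q,\qquad \mathbb E\bigl[|M_{ki}|^2\mid\mathbf x_i\bigr]=\mu_i^2\quad(k\ne i).
$$

In addition, the map $\mathcal T\mapsto\mathcal T[\mathbf x_i]$ on $V$ has expected squared Hilbert–Schmidt norm $\dim V\le r$.

By Markov's inequality and a union bound, each of the following three statements fails with probability at most $1/4$:

1. $|M_{ii}|\ge(4q\,2^q)^{-2}$ for all $i$;
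2. $|M_{ki}|\le2q\mu_i$ for all $k\ne i$;
3. $\|\mathcal T[\mathbf x_i]\|_F\le2q\|\mathcal T\|_F$ for all $i$ and all $\mathcal T\in V$.

Fix an outcome for which all three hold. A singular matrix cannot be strictly diagonally dominant by columns. Hence $2q^2\mu_i\ge(4q\,2^q)^{-2}$ for some $i$, and for this $i$,

$$
e^{-O(r)}\|\mathcal T\|_F\le\|\mathcal T[\mathbf x_i]\|_F\le2q\|\mathcal T\|_F\qquad(\mathcal T\in V). \tag{6.2}
$$

Let $D$ be the diagonal matrix with entries $\langle\mathbf x_i,\mathbf v_i^{(l)}\rangle$. Applying (6.2) to individual terms shows that $D$ is invertible. If $\mathcal T$ has coefficient vector $\sigma$, then

$$
\|\mathcal T\|_F^2=\sigma^*\Bigl(\bigodot_jK_j\Bigr)\sigma,\qquad \|\mathcal T[\mathbf x_i]\|_F^2=\sigma^*D^*\Bigl(\bigodot_{j\ne i}K_j\Bigr)D\sigma .
$$

Squaring (6.2) proves the lemma. ∎
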